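\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{{\rm dist}}

\title{Nearly Optimal Rates of Monotonic Feasible-Side Convergence for Linear Costs and Convex Experimental Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known linear cost in $n$ variables is to be minimized under convex constraints that can only be measured by experiment. Measurements are exact, and a Lipschitz constant and a starting point with known slack are given, but no bound on curvature. Suppose that every experiment must be feasible and that none may increase the cost. For fixed $n\ge2$ and fixed, sufficiently small initial slack, we prove that the worst-case number of experiments needed for accuracy $\epsilon$ is $\epsilon^{-(n-2)/\max\{n,4\}}$, up to logarithmic factors. Either requirement alone permits $O(\log^2(1/\epsilon))$ experiments. We also determine, to the same precision, how the number falls when bounded increases in cost are tolerated.
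\end{abstract}

\section{The Price of Reliable Experiments}

We study problems of the form
\begin{equation}\label{eq:prob}
\begin{array}{rll}
\mathop{\rm minimize}\limits_{\bu\in\R^n} & \phi(\bu)={\bf c}^T\bu & \\
{\rm subject\ to} & g_{p,j}(\bu)\le0, & j=1,\dots,n_{g_p},\\
 & g_j(\bu)\le0, & j=1,\dots,n_g,\\
 & \bu\in\mathcal I=\{\bu:\bu^L\preceq\bu\preceq\bu^U\}. &
\end{array}
\end{equation}
The notation is that of Bunin, Fran\c cois, and Bonvin \cite{BFB}. The \emph{numerical} constraints $g_j$ and the box $\mathcal I$ are known. The \emph{experimental} constraints $g_{p,j}$ are not, and an experiment at $\bu\in\mathcal I$ returns their exact values and gradients there.

The conditions of \cite{BFB} keep every experiment feasible and make each one better than the last. These guarantees can be expensive: one example in \cite{BFB} takes thousands of experiments in two variables, which its authors trace to the curvature bound on an unknown cost. One would like to know how many experiments the guarantees themselves demand, whatever algorithm provides them.

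To isolate the role of the constraints, we take the cost to be known and linear, as when a feed rate is maximized. It is then obvious in advance whether an experiment will lower the cost, and monotonicity may appear to be free. We show that from three variables on it is exponentially expensive.

Given an accuracy $\epsilon>0$ and a tolerance $\tau\ge0$, call the experiments $\bu_1,\dots,\bu_N$ that follow the initial point $\bu_0$ an \emph{$(\epsilon,\tau)$-reliable run} if:
\begin{itemize}
\item[{\bf R1}:] Every $\bu_k$ is feasible for (\ref{eq:prob}).
\item[{\bf R2}:] $\phi(\bu_k)\le\min_{i<k}\phi(\bu_i)+\tau$ for every $k\ge1$.
\item[{\bf R3}:] Some feasible $\bu_k$ has a cost within $\epsilon$ of the optimal value $\phi^*$.
\end{itemize}
The case $\tau=0$ is monotonic improvement. With $\|\cdot\|$ the Euclidean norm, our assumptions are:
\begin{itemize}
\item[{\bf A1}:] $\|{\bf c}\|=1$. The constraint functions are convex and $C^2$ on a neighborhood of $\mathcal I$, and their gradients have norm at most 1 on $\mathcal I$.
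\item[{\bf A2}:] $\mathcal I$ lies in the unit ball about $\bu_0$. At $\bu_0$ all constraints, including the bounds, hold with slack at least $s$, where $s\in(0,1)$ is known.
\end{itemize}
Any known Lipschitz constant and radius can be scaled to 1. As in the conditions of \cite{BFB}, no bound on the second derivatives of the constraints is available.

Our main result is that, for fixed $n$ and fixed small $s$, the least number of experiments that guarantees a reliable run is
\begin{equation}\label{eq:W}
W(\epsilon,\tau)=\Big(\min\big\{(\epsilon+\tau)^{-1/n},\ \epsilon^{-1/4}\big\}\Big)^{n-2},
\end{equation}
up to powers of $\log(1/\epsilon)$.

Section \ref{sec:review} reviews earlier work, and Section \ref{sec:main} states the result and explains its exponents. The algorithms are described in Section \ref{sec:alg} and analyzed in Section \ref{sec:upper}. The lower bound is proved in Section \ref{sec:lower}. Section \ref{sec:strict} shows that the exponent for $\tau=0$ is unchanged if improvement must be strict or gradients are unavailable.

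\section{Available Algorithms and Rates}\label{sec:review}

We group earlier methods by whether they may evaluate infeasible points, and discuss only their rates.

\subsection{Algorithms with Unrestricted Evaluations}

In fixed dimension, cutting-plane methods solve convex problems with $O(\log(1/\epsilon))$ evaluations, and this is optimal \cite{NY}. Their test points are in general neither feasible nor improving. The radial methods of Renegar \cite{Ren} and Grimmer \cite{Gri} produce feasible iterates by rescaling toward an interior point, but the line searches involved are not required to stay feasible. We borrow their change of coordinates.

\subsection{Algorithms with Feasible Evaluations}

The project-and-filter method of \cite{BFB} satisfies R1 and R2 with $\tau=0$, and does not need convexity. With projection parameters of order $\delta$ it stops after $O(\delta^{-3})$ experiments, where the constant depends on curvature bounds. Refinements of its Lipschitz bounds appear in \cite{BF}. The moving balls method \cite{AST} is also feasible and monotonic, but uses curvature bounds for the constraints.

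Safe learning methods impose R1 under noise, without R2. They include Gaussian-process methods \cite{Sui} and, for smooth convex problems, a barrier method using $\tilde O(\epsilon^{-6})$ samples \cite{UAKK} and a primal-dual method using $\tilde O(\epsilon^{-4})$ samples for one constraint \cite{UL}. Lower bounds for safe online learning compare constraints that the learner cannot yet distinguish \cite{GCS,SY}, and we use that principle too. Chen \cite{Chen} shows that monotonic actions raise the regret of noisy one-dimensional bandits. We know of no earlier lower bound that separates R1 and R2 together from R1 alone for a known cost.

\section{The Number of Experiments Needed for Reliability}\label{sec:main}

An algorithm knows $\epsilon$, $\tau$, $s$, $\bu_0$, and all of (\ref{eq:prob}) except the $g_{p,j}$. It may use all past measurements and unlimited computation. Constants in $O(\cdot)$ depend only on $n$ and $s$.

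\begin{theorem}[The trade-off between accuracy, monotonicity, and experiments]\label{thm:main}
Let $n\ge2$, $0<\epsilon\le1/2$, and $0\le\tau\le2$.
\begin{itemize}
\item[(a)] There is a deterministic algorithm that, on every problem satisfying A1 and A2, produces an $(\epsilon,\tau)$-reliable run of $O(W(\epsilon,\tau)\log^2(1/\epsilon))$ experiments.
\item[(b)] Let $n\ge3$ and $s\le1/(6n^{3/2})$. Suppose that a possibly randomized algorithm, on every problem satisfying A1 and A2, produces an $(\epsilon,\tau)$-reliable run of at most $N$ experiments with probability at least $2/3$. Then
$$
N\ge c_n\,\frac{W(\epsilon,\tau)}{\log(1/\epsilon)}\quad(n=3,4),\qquad N\ge c_n\,W(\epsilon,\tau)\quad(n\ge5),
$$
where $c_n>0$ depends only on $n$. This holds already for problems with one numerical and one experimental constraint, both $C^\infty$, and even if experiments return derivatives of all orders.
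\end{itemize}
\end{theorem}

For $\tau=2$, requirement R2 is void and (a) gives $O(\log^2(1/\epsilon))$. The same count is attainable under R2 alone (Section \ref{sec:finish}). Under both requirements with $\tau=0$, the exponent of $1/\epsilon$ is $(n-2)/\max\{n,4\}$:
$$
\begin{array}{c|ccccccc}
n & 2&3&4&5&6&10&\to\infty\\ \hline
\mbox{exponent} & 0&1/4&1/2&3/5&2/3&4/5&\to1
\end{array}
$$
Small tolerances do not restore fast convergence. In the setting of (b), a count polynomial in $\log(1/\epsilon)$ requires $\tau$ to be at least an inverse polynomial in $\log(1/\epsilon)$. The next two subsections explain the exponents informally.

\subsection{Why Monotonicity Is Expensive}

When the optimality gap is $\Delta$, the constraint slack is at most $\Delta$, so unexplored territory can be entered only in steps of length $\Delta$. An algorithm that learns late that the optimum lies elsewhere would like to retreat to where the slack is large. R2 forbids this. The algorithm must therefore explore, in advance, the places where the optimum could later turn out to be.

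A level set of the cost meets the feasible set in a convex body of dimension $n-1$. If this body is round, the convex hull of $N$ experiments in it misses caps of depth $d\approx N^{-2/(n-2)}$.

\subsection{Two Ways to Treat the Missing Caps}

While $\Delta\ge d$, the caps can be entered at no real expense. Once $\Delta<d$, one option is to abandon them. This loses a fraction $d$ of the remaining gap, so that $\epsilon\approx d^2$ and $N\approx\epsilon^{-(n-2)/4}$. The other option is to walk into a cap when the need arises, using about $d/(\epsilon+\tau)$ experiments. Equating this with $N$ gives $N\approx(\epsilon+\tau)^{-(n-2)/n}$. Theorem \ref{thm:main} says that the better of these two options is essentially optimal.

\section{Construction of the Algorithms}\label{sec:alg}

Translate and rotate so that $\bu_0={\bf 0}$ and $\phi(\bu)=-u_n$. Let $g:\R^n\to\R$ be the supremum of the affine functions defining $\mathcal I$ and of the tangent planes of all constraint functions at all points of $\mathcal I$. The feasible set is $\mathcal F=\{g\le0\}$, an experiment gives the value and a subgradient of $g$, and
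\begin{equation}\label{eq:G}
g\mbox{ is convex and 1-Lipschitz},\qquad g({\bf 0})\le-s,\qquad \mathcal F\subseteq B,
\end{equation}
where $B$ denotes the closed unit ball of the space at hand. The algorithms use only (\ref{eq:G}), and work with any choice of subgradients.

\subsection{Radial Coordinates}

Put $m=n-1$. For $\xi\in\R^m$ and $y>0$, the \emph{experiment at $\xi$ and level $y$} is the point $\bu(\xi,y)=(\xi,1)/y$, whose cost is $-1/y$. Define the lowest feasible level and the scaled slack by
$$
\gamma(\xi)=\min\{y>0:\bu(\xi,y)\in\mathcal F\},\qquad \sigma_y(\xi)=-y\,g(\bu(\xi,y)).
$$

\begin{lemma}[Slack measures the distance to the lowest level]\label{lem:radial}
The function $\gamma$ is convex and $(1/s)$-Lipschitz, with $\|(\xi,1)\|\le\gamma(\xi)\le\|(\xi,1)\|/s$. Each $\sigma_y$ is concave and 1-Lipschitz. The point $\bu(\xi,y)$ is feasible if and only if $y\ge\gamma(\xi)$, and then
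\begin{equation}\label{eq:sandwich}
s\,(y-\gamma(\xi))\le\sigma_y(\xi)\le y-\gamma(\xi).
\end{equation}
In particular, for all $\xi$ and all $y,\mu>0$,
\begin{equation}\label{eq:cut}
\sigma_y(\xi)<\mu\ \Rightarrow\ \gamma(\xi)>y-\mu/s.
\end{equation}
\end{lemma}
\begin{proof}
The number $\gamma(\xi)$ is the gauge of $\mathcal F$ at $(\xi,1)$, and $sB\subseteq\mathcal F\subseteq B$. This gives the claims about $\gamma$, while those about $\sigma_y$ follow from (\ref{eq:G}). Let $\bar\bu=\bu(\xi,\gamma(\xi))$ and $t=\gamma(\xi)/y\le1$. Then $g(\bar\bu)=0$ and $\bu(\xi,y)=t\bar\bu$. Convexity gives $g(t\bar\bu)\le-(1-t)s$, and the Lipschitz bound gives $g(t\bar\bu)\ge-(1-t)$. Multiplying by $-y$ proves (\ref{eq:sandwich}). This implies (\ref{eq:cut}), which is trivial when $y<\gamma(\xi)$.
\end{proof}

Let $\xi^*$ minimize $\gamma$, and put $\gamma^*=\gamma(\xi^*)$. Then $\phi^*=-1/\gamma^*$ and $\|\xi^*\|\le\gamma^*\le\gamma(0)\le1/s$. Feasible levels are at least 1, so differences in cost are at most the corresponding differences in level. It thus suffices to establish R2 and R3 for levels.

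\subsection{Moving at Constant Cost}

By a \emph{half-space at $\xi$} we mean a closed half-space with $\xi$ on its boundary.

\begin{lemma}[Walking within a level]\label{lem:walk}
Suppose it is known that $\sigma_y(\zeta)\ge\mu>0$, and let $\xi\in\R^m$. Using only feasible experiments at level $y$, one can either
\begin{itemize}
\item[(i)] perform the experiment at $\xi$ and find $\sigma_y(\xi)\ge\mu$, or
\item[(ii)] find a half-space at $\xi$ on which $\sigma_y<\mu$.
\end{itemize}
This takes at most $1+\|\xi-\zeta\|/\mu$ experiments. If it is also known that $\gamma(\xi)\le y+H$ with $H\ge0$, it takes at most $2+(1+H/\mu)\log(1+\|\xi-\zeta\|/\mu)$.
\end{lemma}
\begin{proof}
Walk from $\zeta$ toward $\xi$, experimenting after each step. Stop at $\xi$ or at the first point where $\sigma_y<\mu$. From a point $b$ with $\sigma_y(b)\ge\mu$, a step of length at most $\mu$ is feasible because $\sigma_y$ is 1-Lipschitz. This gives the first count.

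If $H$ is known, put $\lambda=\mu/(\mu+H)$. By (\ref{eq:sandwich}) and convexity,
$$
\gamma(b+\lambda(\xi-b))\le(1-\lambda)(y-\mu)+\lambda(y+H)=y.
$$
We may therefore cover a fraction $\lambda$ of the remaining distance at each step, until that distance is at most $\mu$. This gives the second count.

Suppose the walk stops at $b$ with $\sigma_y(b)<\mu$, and let $v$ be the measured supergradient. Since $\sigma_y(\zeta)>\sigma_y(b)$, we have $v^T(\zeta-b)>0$. Hence $v\ne0$ and $v^T(\xi-b)\le0$. Every $\xi'$ with $v^T(\xi'-\xi)\le0$ then satisfies $\sigma_y(\xi')\le\sigma_y(b)+v^T(\xi'-b)<\mu$.
\end{proof}

The second count depends on the distance only through a logarithm. A region shown to be feasible at a slightly higher level can thus be crossed quickly, even though that level may never be used again.

\subsection{Inner Approximation of a Convex Body}

Let $T\subseteq\Lambda B\subset\R^m$ be a convex body containing some ball of radius $r$, with $\Lambda$ and $r$ known. A \emph{separation oracle} for $T$, given $\xi$, either confirms $\xi\in T$ or returns a half-space at $\xi$ disjoint from $T$. We use three classical facts.
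\begin{itemize}
\item[{\bf F1}:] A half-space at the centroid of a convex body contains at least a fraction $1/e$ of its volume \cite{Gru}.
\item[{\bf F2}:] Let $f:\R^m\to\R$ be convex and $0<\alpha\le1/2$. The ellipsoid method evaluates $f$ at a point of $T$ where $f\le\min_Tf+\alpha(\max_Tf-\min_Tf)$ within $O(\log(\Lambda/(\alpha r)))$ steps. Each step makes one oracle call and at most one first-order evaluation of $f$, at a point of $T$ \cite[\S5.2]{BN}.
\item[{\bf F3}:] With $O(\log(2\Lambda/r))$ oracle calls, the shallow-cut ellipsoid method finds affine coordinates in which $B\subseteq T\subseteq L_mB$, where $L_m$ depends only on $m$ \cite[\S\S3.3, 4.6]{GLS}.
\end{itemize}
The next lemma is an oracle version of the construction of Bronshteyn and Ivanov \cite{BI}; see also Dudley \cite{Dud}.

\begin{lemma}[Computing an inner polytope]\label{lem:inner}
For $0<d\le1/4$, one can compute with $O(d^{-(m-1)/2}\log(\Lambda/(rd)))$ oracle calls a polytope $P$ and a point $o\in T$ such that $(1-d)T+d\,o\subseteq P\subseteq T$.
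\end{lemma}
\begin{proof}
Use the coordinates of F3, with $o=0$. Put $\beta=\sqrt d/2$ and take a $\beta$-net, with $O(d^{-(m-1)/2})$ points, of the sphere of radius $L_m+1$. For each net point $w'$, apply F2 to $\|\cdot-w'\|^2$ with absolute accuracy $\beta^4$. This yields a point of $T$ within $\beta^2$ of the projection of $w'$ onto $T$. Let $P$ be the convex hull of these points.

Given a unit vector $v$, let $x$ maximize $v^Tx$ over $T$, so that $v^Tx\ge1$. Choose $t\ge1$ with $w=x+tv$ on the sphere; then $x$ is the projection of $w$. Let $w'$ be a net point within $\beta$ of $w$, with projection $x'$. We have $\|x-x'\|\le\beta$ and $(w'-x')^T(x-x')\le0$, so
$$
t\,v^T(x-x')\le\big((w-w')-(x-x')\big)^T(x-x')\le\beta^2.
$$
Thus $\max_{\xi\in P}v^T\xi\ge v^Tx-2\beta^2\ge(1-d)v^Tx$. As $v$ was arbitrary, $(1-d)T\subseteq P$.
\end{proof}

\subsection{The Two Schemes}

From now on, $\Lambda=2\sqrt n/s^2$. The first scheme lowers a whole polytope of feasible points from level to level. Its parameters are $d\in(0,1/4]$ and $\eta\in\{d^2,\,2\Lambda d\}$.

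\medskip
\noindent{\bf Descent Scheme}
\smallskip

\noindent Set $y_0:=\Lambda$ and $P_0:=[-1/s,1/s]^m$. For $k=0,1,\dots$:
\begin{enumerate}
\item By F2, find $\zeta_k\in P_k$ such that $\rho_k:=\sigma_{y_k}(\zeta_k)\ge\max_{P_k}\sigma_{y_k}-\eta$. If $\rho_k\le\eta$, stop and return $\hat y:=y_k$ and $\hat P:=P_k$.
\item Obtain $P_{k+1}$ by applying Lemma \ref{lem:inner} to
$$
T_k:=\{\xi:\dist(\xi,P_k)\le\rho_k,\ \sigma_{y_k}(\xi)\ge s\rho_k/2\}.
$$
The separation oracle is given in the proof of Theorem \ref{thm:descent}.
\item Set $y_{k+1}:=y_k-s\rho_k/4$.
\end{enumerate}
\medskip

The second scheme continues from the output of the first, run with $\eta=2\Lambda d$. It is a center-of-gravity method whose test points are reached by walking.

\medskip
\noindent{\bf Localization Scheme}
\smallskip

\noindent Set $Q:=\hat P+2\Lambda dB$, $H:=10\Lambda d/s$, $\delta:=s\epsilon/4$, and $y:=\hat y$. Choose $\zeta\in\hat P$ and repeat:
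\begin{enumerate}
\item Let $\xi$ be the centroid of $Q$. Walk from $\zeta$ toward $\xi$ at level $y+\tau$, using Lemma \ref{lem:walk} with $H$ and $\mu=s(\tau+\delta/2)$. In case (ii), remove the half-space from $Q$ and begin the next round.
\item In case (i), set $y':=y+\tau$. While $\sigma_{y'}(\xi)\ge\delta$, set $y':=y'-\sigma_{y'}(\xi)/2$ and experiment at $\xi$ and level $y'$.
\item Remove from $Q$ a half-space at $\xi$ on which $\sigma_{y'}<\delta$. The last supergradient provides one, and any half-space at $\xi$ will do if it vanishes. If $y'<y$, set $(\zeta,y):=(\xi,y')$.
\end{enumerate}

\section{Proof of the Upper Bound}\label{sec:upper}

\subsection{Guarantees for the Descent Scheme}

Each new polytope discards a thin layer of $T_k$. The point of the proof is that these losses are recovered as long as $\rho_k$ exceeds a multiple of $d$, and add up to only $O(d^2)$ afterwards.

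\begin{theorem}[Cost and accuracy of the descent]\label{thm:descent}
The Descent Scheme stops after $O(d^{-(n-2)/2}\log^2(1/d))$ experiments. These are feasible, their levels never increase, and the last level is $\hat y$. Moreover:
\begin{itemize}
\item[(a)] If $\eta=d^2$, then $\hat y-\gamma^*=O(d^2)$.
\item[(b)] If $\eta=2\Lambda d$, then $\hat y-\gamma^*\le8\Lambda d/s$, $\dist(\xi^*,\hat P)\le2\Lambda d$, and $\gamma\le\hat y-d$ on $\hat P$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Feasibility.} Put $\mu_0=1$ and $\mu_{k+1}=s^2\rho_k/4$. We claim that
\begin{equation}\label{eq:inv}
\sigma_{y_k}\ge\mu_k\quad\mbox{on }P_k.
\end{equation}
On $P_0$ we have $\gamma\le\Lambda/2$, so $\sigma_{y_0}\ge s\Lambda/2\ge1$. On $T_k\supseteq P_{k+1}$, (\ref{eq:sandwich}) gives $\gamma\le y_k-s\rho_k/2=y_{k+1}-s\rho_k/4$, and hence $\sigma_{y_{k+1}}\ge\mu_{k+1}$. This proves (\ref{eq:inv}), so Step 1 uses feasible experiments.

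The convex set $T_k$ lies in $\Lambda B$ and contains the ball of radius $\rho_k/2>\eta/2$ about $\zeta_k$. Its oracle works as follows. If $\dist(\xi,P_k)>\rho_k$, no experiment is needed. Otherwise, walk toward $\xi$ from the nearest point of $P_k$, at level $y_k$ and with $\mu=\min\{\mu_k,s\rho_k/2\}$. Case (ii) of Lemma \ref{lem:walk} separates $\xi$ from $T_k$. In case (i), the measured value decides membership, and the supergradient separates if $\xi\notin T_k$. One call takes $O(1+\rho_k/\mu_k)$ feasible experiments at level $y_k$.

\emph{One iteration.} Split the gap $\Delta_k=y_k-\gamma^*$ as $D_k+E_k$, where
$$
D_k=y_k-\min_{P_k}\gamma,\qquad E_k=\min_{P_k}\gamma-\gamma^*.
$$
By (\ref{eq:sandwich}) and Step 1,
\begin{equation}\label{eq:rho}
sD_k-\eta\le\rho_k\le D_k.
\end{equation}
If iteration $k$ is not the last, then $\rho_k>\eta$, and so
\begin{equation}\label{eq:step}
\rho_k\ge sD_k/2,\qquad \Delta_{k+1}=\Delta_k-s\rho_k/4\ge\Delta_k/2.
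\end{equation}
In that case, let $\xi$ satisfy $\dist(\xi,P_k)\le\rho_k$ and $\gamma(\xi)\le\min_{P_k}\gamma$. Then $\sigma_{y_k}(\xi)\ge sD_k\ge s\rho_k$, so $\xi\in T_k$. Hence $P_{k+1}$ contains $\xi'=(1-d)\xi+d\,o$ with $o\in T_k$. This point satisfies $\|\xi'-\xi\|\le2\Lambda d$ and $\gamma(\xi')\le\gamma(\xi)+d(y_k-\gamma(\xi))$. Taking for $\xi$ a minimizer of $\gamma$ over $P_k$, and then $\xi^*$, we obtain
\begin{gather}
E_{k+1}\le E_k+dD_k,\label{eq:drift}\\
\dist(\xi^*,P_k)\le\rho_k\ \Rightarrow\ \dist(\xi^*,P_{k+1})\le2\Lambda d\ \mbox{ and }\ E_{k+1}\le d\Delta_k.\label{eq:reset}
\end{gather}

\emph{Early iterations.} Let $k_1$ be the first index with $\rho_k\le2\Lambda d$. The scheme does not stop earlier, because $\eta\le2\Lambda d$. Since $\xi^*\in P_0$, induction using (\ref{eq:reset}) and (\ref{eq:step}) gives
$$
\dist(\xi^*,P_k)\le2\Lambda d,\qquad E_k\le2d\Delta_k\le\Delta_k/2\qquad(k\le k_1).
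$$
For $k<k_1$ it follows that $\rho_k\ge s\Delta_k/4$. The gap then shrinks geometrically, so $k_1$ is finite. At $k_1$, (\ref{eq:rho}) gives $s\Delta_{k_1}/2\le sD_{k_1}\le4\Lambda d$. Thus $\Delta_{k_1}\le8\Lambda d/s$ and $E_{k_1}=O(d^2)$.

If $\eta=2\Lambda d$, the scheme stops at $k_1$. Also $\mu_{k_1}\ge\min\{1,s^2\eta/4\}\ge d$, so (\ref{eq:inv}) and (\ref{eq:sandwich}) give $\gamma\le\hat y-d$ on $\hat P$. This proves (b).

\emph{Late iterations.} Let $\eta=d^2$. For every iteration $k\ge k_1$, (\ref{eq:step}) gives
$$
\sum_{i=k_1}^{k-1}D_i\le\frac2s\sum_{i=k_1}^{k-1}\rho_i\le\frac8{s^2}\Delta_{k_1}=O(d).
$$
By (\ref{eq:drift}), $E_k=O(d^2)=O(\eta)$. By (\ref{eq:rho}), $\Delta_k=O(\rho_k+\eta)$. At a last iteration this is $O(d^2)$, which is (a).

\emph{Counting.} For either value of $\eta$, every iteration that is not the last satisfies $\eta<\rho_k\le\Delta_k=O(\rho_k)$. The gap therefore shrinks by a constant factor each time, and the scheme stops after $O(\log(1/d))$ iterations. Moreover $\rho_0\le\Lambda$ and $\rho_k\le\Delta_{k-1}=O(\mu_k)$ for $k\ge1$, so an oracle call takes $O(1)$ experiments. Step 2 thus takes $O(d^{-(n-2)/2}\log(1/d))$ experiments. Step 1 takes $O(\log(1/d))$, since $P_k\subseteq\Lambda B$ contains a ball of radius $\min\{1,\eta/4\}$ and $0\le\sigma_{y_k}\le\Lambda$ on it.
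\end{proof}

\subsection{Guarantees for the Localization Scheme}

\begin{theorem}[Cost and accuracy of the localization]\label{thm:local}
Let $d\ge\epsilon/8$. The Localization Scheme preserves R1 and R2, and reaches $y\le\gamma^*+\epsilon$ within $O(\log(1/\epsilon))$ rounds. Each round takes $O\big((1+d/(\epsilon+\tau))\log(1/\epsilon)\big)$ experiments.
\end{theorem}
\begin{proof}
Let $Q_0$ be the initial $Q$. By Theorem \ref{thm:descent}(b) and the Lipschitz bound on $\gamma$, we have $\xi^*\in Q_0$ and
\begin{equation}\label{eq:anchor}
\gamma\le\hat y+2\Lambda d/s\le\gamma^*+H\quad\mbox{on }Q_0.
\end{equation}
We claim that at the start of each round $y$ is the lowest level used so far and $\gamma(\zeta)\le y-\delta/2$. This holds initially because $d\ge\delta/2$.

Given the claim, $\sigma_{y+\tau}(\zeta)\ge\mu$ by (\ref{eq:sandwich}), and $\gamma(\xi)\le y+\tau+H$ by (\ref{eq:anchor}). Lemma \ref{lem:walk} therefore applies and gives the stated count for Step 1. Each update in Step 2 multiplies $y'-\gamma(\xi)$ by a factor in $[1/2,1-s/2]$, and is made only if this difference is at least $\delta$. Step 2 thus makes $O(\log(1/\epsilon))$ feasible experiments. If it ends with $y'<y$, an update has been made, so $\gamma(\xi)\le y'-\delta/2$. The claim is preserved. The levels in a round start at $y+\tau$ and do not increase, which gives R2.

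By (\ref{eq:cut}), every removed point satisfies $\gamma>y-\delta/s$, with $y$ taken at the end of that round. This remains true as $y$ decreases. Put $\alpha=\min\{1,\epsilon/(2H)\}$. By (\ref{eq:anchor}), we have $\gamma\le\gamma^*+\epsilon/2$ on the subset $\xi^*+\alpha(Q_0-\xi^*)$ of $Q_0$, whose relative volume is $\alpha^m$. By F1, some point of this subset is removed within $O(\log(1/\epsilon))$ rounds. Then $y<\gamma^*+\epsilon/2+\delta/s<\gamma^*+\epsilon$.
\end{proof}

\subsection{Choice of Parameters}\label{sec:finish}

\emph{Proof of Theorem \ref{thm:main}(a).} We have two algorithms. The first runs the Descent Scheme with $\eta=d^2$ and $d$ a small constant multiple of $\sqrt\epsilon$. By Theorem \ref{thm:descent}(a), its run is $(\epsilon,0)$-reliable and has $O(\epsilon^{-(n-2)/4}\log^2(1/\epsilon))$ experiments.

The second runs both schemes, with $d=\min\{1/4,(\epsilon+\tau)^{2/n}\}\ge\epsilon/8$ and $\eta=2\Lambda d$. By Theorems \ref{thm:descent} and \ref{thm:local}, its run is $(\epsilon,\tau)$-reliable, and the number of experiments is
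$$
O\Big(\Big(d^{-(n-2)/2}+\frac d{\epsilon+\tau}\Big)\log^2\frac1\epsilon\Big)=O\Big((\epsilon+\tau)^{-(n-2)/n}\log^2\frac1\epsilon\Big).
$$
Use whichever has the smaller bound. \hfill$\square$

\medskip
We can now justify the earlier remark that R2 alone is cheap. If R1 is dropped, run the Descent Scheme with $\eta=s\epsilon/2$, omit Step 2, and let $P_k$ be the whole slice $\{\xi:\bu(\xi,y_k)\in\mathcal I\}$. This slice contains the ball of radius $s\Delta_k$ about $\xi^*$, so $D_k=\Delta_k$. By (\ref{eq:rho}) and (\ref{eq:step}), the scheme stops at some $k\ge1$ with $\Delta_k\le\epsilon$, after $O(\log^2(1/\epsilon))$ experiments. A final experiment at $\zeta_{k-1}$ and level $y_k$ is feasible and gives R3.

\section{Proof of the Lower Bound}\label{sec:lower}

We hide the optimum at a random point of a paraboloid and disclose its binary digits only as the cost falls. We then place a possible further constraint at a random depth in the cap around that point. A reliable algorithm must make an experiment that would have detected this constraint, but any single experiment is unlikely to do so. The notation of this section is independent of Sections \ref{sec:alg} and \ref{sec:upper}.

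\subsection{A Family of Hard Problems}

Let $\nu=n-2\ge1$ and write $\bu=(x,w,y)\in\R^\nu\times\R\times\R$. The cost is $y$, the numerical constraint is $\|x\|^2-w\le0$, and
$$
\mathcal I=[-1,1]^\nu\times[-1,n]\times[-1,3n],\qquad \bu_0=(0,1,2n).
$$
We rescale to meet A1 and A2 below. For $b\in[-1/2,1/2]^\nu$, define the affine function
$$
q_b(\bu)=w-2b^Tx+\|b\|^2=\|x-b\|^2+(w-\|x\|^2).
$$
Where the numerical constraint holds, $\sqrt{q_b}$ is the distance from $(x,\sqrt{w-\|x\|^2})$ to $(b,0)$. At such points,
\begin{equation}\label{eq:tri}
\|x-b\|\le\sqrt{q_b},\qquad\sqrt{q_{b'}}\le\sqrt{q_b}+\|b-b'\|.
\end{equation}

\begin{definition}[Scales and thresholds]
Put $e_j=\sqrt\nu\,2^{-j}$. Fix an integer $J$ with $r:=e_J\le1/4$, so that $J\ge2$. Let $\beta=1/J$ if $\nu\le2$, and $\beta=1-2^{2-\nu}$ if $\nu\ge3$. For $0\le j\le J$, set
$$
\theta_j=\beta^2r^2(1-\beta)^j,\qquad Y_j=16\,\theta_je_j^2/\beta^2,\qquad\eta=\theta_Jr^2.
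$$
\end{definition}

The $Y_j$ decrease. In both cases $(1-\beta)/4\le2^{-\nu}$, so
\begin{equation}\label{eq:Y}
16\eta\le Y_j\le16\,\nu r^2\,2^{-\nu j},\qquad\eta\le r^2.
\end{equation}

\begin{definition}[Smoothed maximum]
For affine functions $f_1,\dots,f_l$, let
$$
\langle f_1,\dots,f_l\rangle(\bu)=\mathbb E\max_i\big(f_i(\bu)+\eta Z_i\big),
$$
where the $Z_i$ are independent and have a common even $C^\infty$ density supported in $[-1/2,1/2]$.
\end{definition}

This is the usual mollified maximum. It is convex and $C^\infty$, lies between $\max_if_i$ and $\max_if_i+\eta/2$, and has its gradient in the convex hull of the $\nabla f_i$. If some of the $f_i$ are, at $\bu$, more than $\eta$ below the maximum of the rest, then deleting them leaves the function unchanged near $\bu$.

\begin{definition}[The problems $\Pi_a$ and $\Pi_{a,t}$]
For $a\in[-1/2,1/2)^\nu$, let $a_j$ be the center of the dyadic subcube of side $2^{-j}$ that contains $a$. For $t\in[11r^2,12r^2]$, put
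$$
h_*=-y/2,\qquad h_j=\theta_j(q_{a_j}-e_j^2)-y,\qquad\ell_t=t-q_a-y.
$$
Problem $\Pi_a$ has the experimental constraint $\langle h_*,h_0,\dots,h_J\rangle\le0$. Problem $\Pi_{a,t}$ has instead $\langle h_*,h_0,\dots,h_J,\ell_t\rangle\le0$.
\end{definition}

All these affine functions have gradient norm at most $\sqrt n$. At $\bu_0$ they satisfy $h_*=-n$, $h_j\le-n$, and $\ell_t<h_*-\eta$. In both problems, therefore, every constraint has slack at least 1 at $\bu_0$ and gradient norm at most $2\sqrt n$ on $\mathcal I$. Also, $\mathcal I$ lies within distance $3n$ of $\bu_0$. Dividing lengths by $3n$ and constraint functions by $6n^{3/2}$ gives A1 and A2 for every $s\le1/(6n^{3/2})$. We keep the unscaled coordinates, in which the accuracy and tolerance are
$$
\epsilon'=3n\epsilon,\qquad\tau'=3n\tau.
$$

\begin{lemma}[Location and concealment of the optimum]\label{lem:hide}
In $\Pi_a$:
\begin{itemize}
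\item[(i)] Feasible points have $y\ge0$, the optimal value is at most $\eta$, and feasible points with $y\le2\eta$ have $q_a\le8r^2$.
\item[(ii)] If $\bu$ satisfies the numerical constraint and $y\ge Y_j$, then the experimental constraint function equals $\langle h_*,h_0,\dots,h_j\rangle$ near $\bu$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $\|a-a_j\|\le e_j$, and that $\|a_i-a_j\|\le e_j$ for $i\ge j$.

(i) Feasibility implies $h_*\le0$, so $y\ge0$. At $(a,\|a\|^2,\eta)$ we have $h_*=-\eta/2$ and $h_j\le-\eta$, so this point is feasible. If $h_J\le0$ and $y\le2\eta$, then $q_{a_J}\le3r^2$, and (\ref{eq:tri}) gives $q_a\le(\sqrt3+1)^2r^2\le8r^2$.

(ii) Let $i>j$. By (\ref{eq:tri}) and the Cauchy--Schwarz inequality,
$$
q_{a_i}\le\frac{q_{a_j}}{1-\beta/2}+\frac{2e_j^2}\beta.
$$
Since $\theta_i\le(1-\beta/2)^2\theta_j$ and $\theta_jq_{a_j}=h_j+y+\theta_je_j^2$, we obtain
\begin{align*}
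h_i&\le(1-\beta/2)\,\theta_jq_{a_j}+2\theta_je_j^2/\beta-y\\
&\le(1-\beta/2)h_j+(\beta/2)h_*-\beta y/4+3\theta_je_j^2/\beta\\
&\le\max\{h_j,h_*\}-\theta_je_j^2/\beta.
\end{align*}
The last step uses $y\ge Y_j$. As $\theta_je_j^2/\beta>\eta$, all $h_i$ with $i>j$ may be deleted.
\end{proof}

\subsection{What an Algorithm Can Know}

Fix an algorithm as in Theorem \ref{thm:main}(b), with random seed $\omega$. We may assume that it makes exactly $N$ experiments, by truncating long runs and padding short ones with repeats of their best point. We may also assume that all experiments satisfy the known constraints, since a run that violates one has already failed.

Draw $a$ uniformly and independently of $\omega$, and let $\bu_k=(x_k,w_k,y_k)$ be the run on $\Pi_a$. Define the \emph{phase} $j(k)$ of experiment $k$ as the least $j\in\{0,\dots,J-1\}$ with $\min_{i<k}y_i\ge Y_j$, or as $J$ if there is none.

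\begin{lemma}[The cap is unlikely to be hit early]\label{lem:hit}
For $1\le k\le N$ and $0\le j\le J$,
$$
\Prob\big(j(k)=j,\ q_a(\bu_k)\le16r^2\big)\le(8r2^j)^\nu\,\Prob\big(j(k)=j\big).
$$
\end{lemma}
\begin{proof}
Run the algorithm with the same seed on the constraint $\langle h_*,h_0,\dots,h_j\rangle$. This run is determined by $(a_j,\omega)$. For $j=J$ it is the true run. For $j<J$, Lemma \ref{lem:hide}(ii) shows that it selects the same points as the true run, up to and including the first one with $y<Y_j$. Hence the event $\{j(k)=j\}$, and the point $\bu_k$ on that event, are determined by $(a_j,\omega)$.

Given $(a_j,\omega)$, the point $a$ is uniform on a cube of side $2^{-j}$. By (\ref{eq:tri}), the inequality $q_a(\bu_k)\le16r^2$ confines $a$ to a cube of side $8r$ about $x_k$.
\end{proof}

\subsection{Counting the Experiments}

\begin{theorem}[Lower bound at resolution $2^{-J}$]\label{thm:count}
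If $\epsilon'\le\eta$ and $\tau'\le2^{-nJ}$, then $N\ge c_n'2^{\nu J}$, where $c_n'>0$ depends only on $n$.
\end{theorem}
\begin{proof}
Draw $t$ uniformly from $[11r^2,12r^2]$, independently of $(a,\omega)$. Let $S$ and $S'$ be the events that the runs with seed $\omega$ on $\Pi_a$ and on $\Pi_{a,t}$, respectively, are reliable. Then $\Prob(S\cap S')\ge1/3$.

On $S$, some experiment is feasible with $y\le2\eta$. By Lemma \ref{lem:hide}(i), at this experiment $\ell_t\ge11r^2-8r^2-2\eta>0\ge h_*$. There is therefore a first index $k$ with $\ell_t(\bu_k)\ge h_*(\bu_k)-\eta$, and $k\ge1$. The two problems agree near all earlier experiments, so $\bu_k$ is also performed on $\Pi_{a,t}$. On $S'$ it is feasible there, which forces $\ell_t(\bu_k)\le0$. These two inequalities say that
$$
t\in I_k:=\big[\,q_a(\bu_k)+y_k/2-\eta,\ \ q_a(\bu_k)+y_k\,\big].
$$
Consequently,
\begin{equation}\label{eq:union}
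\frac13\le\sum_{k=1}^N\Prob(S,\ t\in I_k).
\end{equation}

Fix $k$ and condition on $(a,\omega)$, which determine $S$, $I_k$, and $j=j(k)$. Suppose that $S$ holds. Then $y_k\ge0$, so $t\in I_k$ is possible only if $q_a(\bu_k)\le12r^2+\eta\le16r^2$. If $j\ge1$, an earlier experiment had cost below $Y_{j-1}$, and R2 gives $y_k\le Y_{j-1}+\tau'$. This is the only use of R2. By (\ref{eq:Y}) and $\tau'/r^2\le2^{-\nu J}$, the conditional probability of $t\in I_k$ is at most
$$
\frac{y_k/2+\eta}{r^2}\le\frac{Y_{j-1}+\tau'}{r^2}\le C\,2^{-\nu j},\qquad C=17\nu2^\nu.
$$
The bound $C2^{-\nu j}$ holds trivially for $j=0$. Lemma \ref{lem:hit} now gives
$$
\Prob(S,\ t\in I_k)\le\sum_{j=0}^JC\,2^{-\nu j}(8r2^j)^\nu\,\Prob\big(j(k)=j\big)=C(8r)^\nu.
$$
Substituting in (\ref{eq:union}) and recalling that $r=\sqrt\nu\,2^{-J}$ completes the proof.
\end{proof}

\emph{Proof of Theorem \ref{thm:main}(b).} Put $V=W(\epsilon,\tau)^{1/\nu}$, so that $V^{-n}\ge\epsilon+\tau$ and $V^{-4}\ge\epsilon$. Let $c>0$ be sufficiently small in terms of $n$.

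If $n\ge5$, take the largest integer $J$ with $2^J\le cV$. If $n\in\{3,4\}$, take the largest with $2^J\le cV/\sqrt{\log(1/\epsilon)}$. Suppose first that $e_J\le1/4$. In both cases $\tau'\le2^{-nJ}$. For $n\ge5$,
$$
\eta=\beta^2(1-\beta)^Jr^4\ge2^{-nJ}/4\ge\epsilon'.
$$
For $n\in\{3,4\}$, we have $(1-1/J)^J\ge1/4$ and $J\le\log(1/\epsilon)$, so
$$
\eta\ge\frac{2^{-4J}}{4J^2}\ge\frac\epsilon{4c^4}\ge\epsilon'.
$$
Theorem \ref{thm:count} then gives the claimed bounds.

If instead $e_J>1/4$, then $2^J$ is bounded in terms of $n$, and for small $c_n$ the claim follows from $N\ge1$. This holds because, in any $\Pi_a$, the scaled gap at $\bu_0$ is at least $(2n-1)/(3n)>1/2$.

The argument used only that functions agreeing near a point give the same measurements there. It therefore covers derivatives of all orders. \hfill$\square$

\section{Strict Improvement and Unknown Gradients}\label{sec:strict}

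Our schemes make many experiments at the same cost, whereas the conditions of \cite{BFB} give strict improvement. They also use gradients, which \cite{BFB} lists among the obstacles to implementation. Neither feature affects the exponent. The proof below answers the algorithm from a nearby convex function, an idea used by Kerger et al.\ \cite{KMJB}. It estimates gradients at a random point, as do Lee, Sidford, and Vempala \cite{LSV}.

\begin{theorem}[Strictly improving experiments, with or without gradients]
Let $n\ge2$ and $0<\epsilon\le1/2$. Under A1 and A2, a deterministic algorithm reaches accuracy $\epsilon$ in $O(W(\epsilon,0)\log^2(1/\epsilon))$ strictly feasible experiments with strictly decreasing costs. If experiments return only exact constraint values, a randomized algorithm does the same with any prescribed probability less than 1.
\end{theorem}
\begin{proof}
Use the coordinates and the function $g$ of Section \ref{sec:alg}. Let $\mathcal A$ be the algorithm of Theorem \ref{thm:main}(a) for slack $s/2$, accuracy $\epsilon/2$, and $\tau=0$. Let $N$ bound its number of experiments, and put $\eta=s\epsilon/(12(N+1))$.

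When $\mathcal A$ requests its $k$th point $\bv_k$, experiment instead at $\bu_k=\bv_k-k\eta\,{\bf c}/(N+1)$. The measurement gives a 1-Lipschitz affine function $f_k$ with
\begin{equation}\label{eq:minorant}
f_k\le g\ \mbox{ on }B,\qquad f_k(\bv_k)\ge g(\bv_k)-3\eta.
\end{equation}
Return to $\mathcal A$ the value and a subgradient at $\bv_k$ of
$$
F_k=\max_{1\le i\le k}\big(f_i+3\eta(N+2-i)\big).
$$
Put $G_k=\max\{F_k,\ g+3\eta(N+1-k)\}$, with $F_0=-\infty$. Then $G_k\ge g+3\eta$ everywhere and $G_k\le g+s\epsilon/4$ on $B$. Hence $G_k$ satisfies (\ref{eq:G}) with $s/2$ in place of $s$.

Suppose inductively that $\bv_1,\dots,\bv_k\in B$. For $j\le k$, the terms of $G_k$ absent from $F_j$ are at most $g(\bv_j)+3\eta(N+1-j)\le F_j(\bv_j)$ at $\bv_j$, by (\ref{eq:minorant}). The first $k$ answers are thus exact for $G_k$. It follows that $G_k(\bv_{k+1})\le0$, and that $\bv_{k+1}$ costs no more than the earlier requests. The ball of radius $\eta$ about $\bv_{k+1}$ is then strictly feasible, which continues the induction. The costs of the $\bu_k$ decrease strictly. If $\bu^*$ is optimal, then $(1-\epsilon/4)\bu^*$ is feasible for every $G_k$, so the final error is at most $3\epsilon/4$.

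Without gradients, fix a basis of unit vectors ${\bf b}_i$ with $0>{\bf c}^T{\bf b}_1>\dots>{\bf c}^T{\bf b}_n$, and numbers $0<h<r<\eta/((n+1)(N+1))$. Draw ${\bf x}$ uniformly from $\bu_k+\sum_i[0,r]{\bf b}_i$. Replace the experiment at $\bu_k$ by experiments at ${\bf x},{\bf x}+h{\bf b}_1,\dots,{\bf x}+h{\bf b}_n$. These lie within $\eta$ of $\bv_k$, and costs still decrease strictly throughout the run.

Almost surely $g$ is differentiable at ${\bf x}$. Along each direction ${\bf b}_i$, its derivative is nondecreasing with values in $[-1,1]$. The error of the forward difference is therefore nonnegative, with mean at most $2h/r$. By Markov's inequality, for small $h/r$ all of the at most $N$ gradient estimates have error at most $\eta/8$ with the prescribed probability. Let ${\bf z}$ be the projection of the $k$th estimate onto $B$. On this event, $f_k(\bu)=g({\bf x})+{\bf z}^T(\bu-{\bf x})-\eta/4$ satisfies (\ref{eq:minorant}), and the argument above applies.
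\end{proof}

\section{Concluding Remarks}

For a known linear cost and convex Lipschitz constraints in fixed dimension, we have determined the worst-case price of keeping every experiment both feasible and improving. It is polylogarithmic in $1/\epsilon$ for two variables and polynomial for three or more. The lower bound applies to every implementation of the conditions of \cite{BFB}, however its targets and projection parameters are chosen from the available data. It also applies to every larger class of problems, convex or not, under the same requirements R1--R3.

The result has the following limits:
\begin{itemize}
\item The bounds differ by a factor of $\log^2(1/\epsilon)$ for $n\ge5$ and $\log^3(1/\epsilon)$ for $n=3,4$. The constants depend on $n$ and $s$ and have not been optimized.
\item The hard problems depend on $\epsilon$, and their curvature is not bounded uniformly. A known curvature bound defines a different problem, whose rates may be faster.
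\item The upper bounds require convexity, a linear cost, and exact measurements.
\end{itemize}

The proofs also suggest how experiments should be spent. A monotonic method should use its early experiments, while slack is plentiful, to establish the feasibility of a whole region of candidate optima, since it cannot go back for them later.

\begin{thebibliography}{99}
\bibitem{AST} A. Auslender, R. Shefi, and M. Teboulle, \emph{A moving balls approximation method for a class of smooth constrained minimization problems}, SIAM J. Optim., 20 (2010), pp.~3232--3259.
\bibitem{BN} A. Ben-Tal and A. Nemirovski, \emph{Lectures on Modern Convex Optimization}, SIAM, 2001.
\bibitem{BI} E. M. Bronshteyn and L. D. Ivanov, \emph{The approximation of convex sets by polyhedra}, Siberian Math. J., 16 (1975), pp.~852--853.
\bibitem{BF} G. A. Bunin and G. Fran\c cois, \emph{Lipschitz constants in experimental optimization}, arXiv:1603.07847.
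\bibitem{BFB} G. A. Bunin, G. Fran\c cois, and D. Bonvin, \emph{Feasible-side global convergence in experimental optimization}, arXiv preprint, June 2014.
\bibitem{Chen} N. Chen, \emph{Multi-armed bandit requiring monotone arm sequences}, arXiv:2106.03790.
\bibitem{Dud} R. M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory, 10 (1974), pp.~227--236.
\bibitem{GCS} A. Gangrade, T. Chen, and V. Saligrama, \emph{Safe linear bandits over unknown polytopes}, arXiv:2209.13694.
\bibitem{Gri} B. Grimmer, \emph{Radial subgradient method}, SIAM J. Optim., 28 (2018), pp.~459--469.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{Gru} B. Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math., 10 (1960), pp.~1257--1261.
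\bibitem{KMJB} P. Kerger, M. Molinaro, H. Jiang, and A. Basu, \emph{A universal transfer theorem for convex optimization algorithms using inexact first-order oracles}, in Proc. ICML, 2024.
\bibitem{LSV} Y. T. Lee, A. Sidford, and S. S. Vempala, \emph{Efficient convex optimization with membership oracles}, arXiv:1706.07357.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Ren} J. Renegar, \emph{``Efficient'' subgradient methods for general convex optimization}, SIAM J. Optim., 26 (2016), pp.~2649--2676.
\bibitem{SY} K. Sridharan and S. W. W. Yoo, \emph{Online learning with unknown constraints}, arXiv:2403.04033.
\bibitem{Sui} Y. Sui, A. Gotovos, J. Burdick, and A. Krause, \emph{Safe exploration for optimization with Gaussian processes}, in Proc. ICML, 2015.
\bibitem{UAKK} I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, \emph{Log barriers for safe black-box optimization with application to safe reinforcement learning}, J. Mach. Learn. Res., 25 (2024).
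\bibitem{UL} I. Usmanova and K. Y. Levy, \emph{Safe primal-dual optimization with a single smooth constraint}, arXiv:2505.09349.
\end{thebibliography}

\end{document}
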